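\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{theorem}{Theorem}
\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{lemma}{Lemma}
\newmdtheoremenv[backgroundcolor=black!10,hidealllines=true]{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Analysis of the Barrier Method\\ for Sequential Testing by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In testing by betting, a gambler wagers against the null hypothesis on a stream of data, and the null is rejected when the gambler's wealth reaches $1/\alpha$. Chen and Wang choose the wagers by Follow-the-Regularized-Leader with a logarithmic barrier and a fixed learning rate $\eta\le 1/4$. Their main theorem bounds the expected rejection time when the cumulative gradients grow linearly. Their argument passes through self-concordance, closed forms for the iterates, and a concentration inequality. We give a short elementary proof that needs none of these. It yields the stronger bound $(2\ln(1/\alpha)+9/\eta)/\omega_*$, where $\omega_*$ is the optimal growth rate, and the exact leading constant as $\alpha\to0$. We also decide the theorem's power-one claim when nothing is assumed about regret or gradients: it is then true for one-sided testing and false for difference-in-means testing.
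\end{abstract}

\section{Introduction}

A sequential test inspects its data as they arrive and may stop at any time. Betting is a convenient way to build such a test: a gambler is unlikely to become rich in a game that is fair under the null, so large wealth is evidence against the null \cite{Vil39,Sha21}. We consider two problems with i.i.d.\ observations $x_t,y_t\in[0,1]$ of means $\mu_x,\mu_y$, and a given $\mu_0\in[0,1]$. In each, the alternative $\HH_1$ is the negation of $\HH_0$.
\begin{mdframed}
\[
\begin{array}{llll}
\textbf{(Difference-in-means testing):} & \HH_0:\mu_x=\mu_y, & g_t=x_t-y_t, & \K=[-1,1];\\[3pt]
\textbf{(One-sided testing):} & \HH_0:\mu_x\le\mu_0, & g_t=\mu_0-x_t, & \K=[0,1].
\end{array}
\]
\end{mdframed}
The gambler picks $\theta_t\in\K$ before seeing $g_t$. The wealth and the rejection time are
\[
W_1=1,\qquad W_{t+1}=W_t(1-\theta_tg_t),\qquad \tau:=\inf\{t\ge1:W_{t+1}\ge1/\alpha\},
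\]
where $\alpha\in(0,1)$. Let $\theta_*$ maximize $\E[\ln(1-\theta g_1)]$ over $\K$, and let $\omega_*$ be the maximum. With the losses $\ell_t(\theta):=-\ln(1-\theta g_t)$, put $G_t:=\sum_{s\le t}\ell_s'(\theta_s)$ and $\mathrm{Regret}_t(\theta_*):=\sum_{s\le t}(\ell_s(\theta_s)-\ell_s(\theta_*))$.

Chen and Wang \cite{CW25} proposed a betting rule, FTRL+Barrier, that is cheap to compute and can use the whole interior of $\K$. Their main result \cite[Theorem~2]{CW25} states that the resulting test has level $\alpha$ and power one. It further states that if, for some $c>0$ and $t_0\ge1$,
\begin{equation}\label{growth}
\textbf{(Linear growth)}\qquad |G_t|\ge ct\quad\text{for all }t\ge t_0,
\end{equation}
then under $\HH_1$, with $\eta$ treated as a constant,
\begin{equation}\label{target}
\E[\tau]=O\!\left(\frac{t_0+\ln(1/\alpha)}{\omega_*}+\frac{\sigma^2}{\omega_*^2}\right).
\end{equation}
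Here $\ln(1-\theta_*g_1)-\omega_*$ is assumed bounded and $\sigma$-sub-Gaussian. They write $\Theta$ in \eqref{target}, but the claim is an upper bound, as $t_0$ and $\sigma$ can always be enlarged. The result is stated under the assumptions of their Theorem~1, in which there also appears the condition
\begin{equation}\label{regret}
\mathrm{Regret}_t(\theta_*)\le \omega_*t/2-\ln(1/\alpha)\quad\text{for all large }t.
\end{equation}

The original argument uses a general reduction based on Hoeffding's inequality and six lemmas. These include a regret theorem for self-concordant barriers \cite{AHR12} and a separate Hessian computation for each problem. Yet the algorithm is a recursion in one real variable. \emph{Can its guarantee be read off from a single round of that recursion?}

We show that it can. First, we prove the theorem for both problems at once (Theorem~\ref{thm:main}), with a bound that involves none of $t_0$, $c$ and $\sigma$. The idea is to use \eqref{growth} only qualitatively: it forces $|\theta_*|=1$. In that case the cost of moving the bet in one round is paid for, in expectation, by the gradient of the same round, so no sum of squared gradient norms has to be estimated. Second, the original statement can be read as claiming power one without assuming \eqref{regret}. We prove this stronger claim for one-sided testing and give a counterexample for difference-in-means testing (Section~\ref{sec:power}). The proof of Theorem~\ref{thm:main} does not depend on these two additions.

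\section{Preliminaries}

\subsection{Definition: Level and power}

A test has \emph{level $\alpha$} if it rejects with probability at most $\alpha$ under every law in $\HH_0$. It has \emph{power one} against a law in $\HH_1$ if $\tau<\infty$ almost surely under that law. If the test is cut off after $n$ rounds, it may also reject when $W_{n+1}\ge\nu/\alpha$, where $\nu$ is an independent uniform variable on $[0,1]$ \cite{RM23}. Statements about power and $\E[\tau]$ concern the test without a cutoff. We write $\F_t:=\sigma(g_1,\dots,g_t)$.

\subsection{Testing by Betting with FTRL+Barrier}

Write $\K=[a,1]$ with $a\in\{-1,0\}$. To avoid minus signs, put
\[
X_t:=-g_t\in[-1,1],\qquad Y_t:=\frac{X_t}{1+\theta_tX_t},\qquad S_t:=\sum_{s\le t}Y_s=-G_t,\qquad \mu:=\E[X_1].
\]
The barrier is $-\ln(\theta-a)-\ln(1-\theta)$, which we shift to have minimum zero:
\[
R(\theta)=-\ln(1-\theta^2)\quad\text{if }a=-1,\qquad\qquad R(\theta)=-\ln\big(4\theta(1-\theta)\big)\quad\text{if }a=0 .
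\]
Fix $\eta\in(0,1/4]$. For $t\ge0$, FTRL+Barrier plays the maximizer $\theta_{t+1}$ of $\theta S_t-R(\theta)/\eta$ over $(a,1)$. Equivalently,
\begin{equation}\label{update}
R'(\theta_{t+1})=\frac1{1-\theta_{t+1}}-\frac1{\theta_{t+1}-a}=\eta S_t .
\end{equation}
Thus $\theta_1$ is the midpoint of $\K$. Other first bets are treated after Theorem~\ref{thm:main}.

Under $\HH_1$ we may assume that $\mu>0$. This is automatic if $a=0$. If $a=-1$, changing the sign of every $X_t$ changes the signs of $\theta_t$ and $S_t$ and preserves $W_t$ and $\omega_*$. The function $f(v):=\E[\ln(1+vX_1)]$ is smooth on $(-1,1)$, with $f'(v)=\E[X_1/(1+vX_1)]$. Since $f(0)=0$ and $f'(0)=\mu$, we have $0<\omega_*\le\ln2$ under $\HH_1$.

\subsection{Related works on barriers and rejection times}

The closest work is \cite{CW25}, and we know of no other proof of its theorem. Our tools all have precedents. Lemma~\ref{lem:step} is a one-dimensional form of the usual stability of log-barrier iterates \cite{AHR12,ZAK22,TLL23}. Tsai, Lin and Li \cite{TLL23} obtain polylogarithmic portfolio regret from this barrier, with adaptive learning rates, when one asset is best in every round. Lemma~\ref{lem:stop} combines the be-the-leader inequality \cite{KV05} with Wald's stopping argument \cite{Wal44}. The inequality $\E[Z_t]\ge0$ in Lemma~\ref{lem:boundary} is the Kuhn--Tucker condition for a log-optimal portfolio \cite[Chapter~16]{CT06}. Absorbing a second-order term into a first-order one is the standard route to fast rates on stochastic data \cite{GSE14,KGE16}. Orabona \cite{Ora26} bounds the rejection times of mixture strategies by shrinking the optimal bet and stopping at a bounded time, as we do here.

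The lower bound $\E[\tau]\ge\ln(1/\alpha)/\omega_*$ is known \cite{WSJ25,ARR26}. Waudby-Smith, Sandoval and Jordan \cite{WSJ25} show that, under a moment condition, strategies with sublinear regret attain it as $\alpha\to0$. That result does not cover FTRL+Barrier with a fixed $\eta$, whose regret need not be sublinear (Proposition~\ref{prop:counter}).

\section{Main results: A One-Round Analysis of FTRL+Barrier}

\subsection{Rejection Time under Linear Growth}

When the round $t$ is fixed, we drop it from the notation and write $\theta'$ for $\theta_{t+1}$. We begin by bounding how far the bet moves.

\begin{lemma}\label{lem:step}
Let $d_t:=\min\{\theta_t-a,\,1-\theta_t\}$. Then $|\theta_{t+1}-\theta_t|\le d_t^2|Y_t|/3\le d_t/3$.
\end{lemma}

\begin{proof}
Since $1+\theta X\ge1-|\theta|\ge d$, we have $d|Y|\le1$. Let $\delta:=|\theta'-\theta|$. Subtracting consecutive instances of \eqref{update} gives
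\begin{equation}\label{difference}
\eta|Y|=\delta\left[\frac1{(\theta-a)(\theta'-a)}+\frac1{(1-\theta)(1-\theta')}\right]\ge\frac{\delta}{d(d+\delta)},
\end{equation}
where we kept the term of the endpoint nearer to $\theta$. Hence $4\delta\le d|Y|(d+\delta)\le d^2|Y|+\delta$.
\end{proof}

The next lemma is the only place where linear growth is used.

\begin{lemma}\label{lem:boundary}
Suppose that $\mu>0$ and that $|G_t|\to\infty$ with positive probability. Then $Z_t:=X_t/(1+X_t)$ is integrable, $\E[Z_t]\ge0$, and $\theta_*=1$.
\end{lemma}

\begin{proof}
By the strong law of large numbers, there is a sample path on which $|S_t|\to\infty$ and
\[
\frac1t\sum_{s\le t}\frac{X_s}{1+vX_s}\to f'(v)\qquad\text{for every rational }v\in(0,1).
\]
On this path $d_t\to0$ by \eqref{update}. The steps tend to zero by Lemma~\ref{lem:step}, so $\theta_t$ converges to an endpoint of $\K$. Note that $X/(1+vX)$ is nonincreasing in $v$.

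Suppose that $\theta_t\to a$, so that $S_t\to-\infty$. As $f'(0)>0$, some rational $v\in(0,1)$ has $f'(v)>0$. Eventually $Y_t\ge X_t/(1+vX_t)$, which gives $S_t\to+\infty$, a contradiction.

Hence $\theta_t\to1$ and $S_t\to+\infty$. For each rational $v\in(0,1)$ we eventually have $Y_t\le X_t/(1+vX_t)$, so $f'(v)\ge0$. Letting $v\uparrow1$, monotone convergence gives $\E[Z]\ge0$, where $Z=-\infty$ if $X=-1$. Since $Z\le1/2$, it follows that $Z$ is integrable and $X>-1$ almost surely. Finally, concavity gives $\ln(1+vX)\le\ln(1+X)-(1-v)Z$ for $v\in[a,1)$, strictly unless $X=0$. Taking expectations shows that $\theta_*=1$.
\end{proof}

The last lemma turns an estimate for one round into a bound on $\E[\tau]$.

\begin{lemma}\label{lem:stop}
Fix $u\in(a,1)$ and $\lambda,\gamma>0$, and let $D_t:=\ln(1+\theta_tX_t)-\lambda(\theta_{t+1}-u)Y_t$. If $\E[D_t\mid\F_{t-1}]\ge\gamma$ for all $t\ge1$, then
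\[
\gamma\,\E[\tau]\le\ln(2/\alpha)+\lambda R(u)/\eta .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t:=\max_\theta\{\theta S_t-R(\theta)/\eta\}$, so that $\Phi_0=0$. The maximum is attained at $\theta_{t+1}$, whence $\Phi_t\le\Phi_{t-1}+\theta_{t+1}Y_t$. For $N:=\min\{\tau,n\}$ we obtain $\sum_{t\le N}\theta_{t+1}Y_t\ge\Phi_N\ge uS_N-R(u)/\eta$. Also $W_{N+1}\le2W_N<2/\alpha$. Therefore
\[
\sum_{t\le N}D_t\le\ln(2/\alpha)+\lambda R(u)/\eta .
\]
Each $D_t$ is a bounded random variable, because $d_{t+1}\ge2d_t/3$. Since $\{t\le N\}\in\F_{t-1}$, the left side has expectation at least $\gamma\,\E[N]$. Let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(g_t)$ be i.i.d.\ and $0<\eta\le1/4$. In both testing problems, FTRL+Barrier has the following properties.
\begin{enumerate}
\item[(i)] The test has level $\alpha$, with or without a cutoff.
\item[(ii)] It has power one against every alternative under which \eqref{regret} holds almost surely.
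\item[(iii)] Consider an alternative under which \eqref{growth} holds with positive probability, where $c$ and $t_0$ may be random. Then the test has power one, and for every $\varepsilon\in(0,1)$,
\begin{equation}\label{bound}
\frac{\ln(1/\alpha)}{\omega_*}\;\le\;\E[\tau]\;\le\;\frac{\ln(2/\alpha)+(3/\eta)\ln(2/\varepsilon)}{(1-\varepsilon)\,\omega_*}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Level.} Under $\HH_0$ we have $\theta_t\mu\le0$, so the wealth is a nonnegative supermartingale and $\E[W_{N+1}]\le1$ for $N=\min\{\tau,n\}$. A rejection by round $n$, randomized or not, implies $\nu\le\alpha W_{N+1}$. This event has probability at most $\alpha$. For the test without a cutoff, let $n\to\infty$.

\medskip\noindent
\textbf{Power under \eqref{regret}.} By the strong law, $\ln W_{t+1}=\omega_*t+o(t)-\mathrm{Regret}_t(\theta_*)\to\infty$ almost surely.

\medskip\noindent
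\textbf{Rejection time.} Lemma~\ref{lem:boundary} applies. Since $2(1+\theta X)-(1+\theta)(1+X)=(1-\theta)(1-X)\ge0$,
\[
Y-Z=(1-\theta)\,\frac{1+\theta X}{1+X}\,Y^2\ge\frac{(1-\theta)(1+\theta)}2\,Y^2 .
\]
Moreover $d^2\le(1-|\theta|)^2\le(1-\theta)^2(1+\theta)$. Lemma~\ref{lem:step} now gives the key estimate
\begin{equation}\label{key}
3(\theta'-\theta)Y\le d^2Y^2\le2(1-\theta)(Y-Z).
\end{equation}
Put $v:=1-\varepsilon$, $u:=1-\varepsilon/3$ and $\lambda:=3$. Adding $3(\theta-u)Y=(3\theta-2-v)Y$ to \eqref{key} yields
\[
3(\theta'-u)Y\le(\theta-v)Y-2(1-\theta)Z .
\]
Using the concavity of $w\mapsto\ln(1+wX)$ twice, we get $\ln(1+\theta X)+(v-\theta)Y\ge\ln(1+vX)\ge v\ln(1+X)$. Hence
\[
D_t\ge v\ln(1+X_t)+2(1-\theta_t)Z_t .
\]
By Lemma~\ref{lem:boundary}, the right side has conditional mean at least $\gamma:=v\omega_*$. Both $1-u^2$ and $4u(1-u)$ are at least $\varepsilon/2$, so $R(u)\le\ln(2/\varepsilon)$. Lemma~\ref{lem:stop} gives the upper bound in \eqref{bound}, and in particular $\tau<\infty$ almost surely.

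For the lower bound, the variables $\ln2-\ln(1+\theta_tX_t)$ are nonnegative and have conditional mean at least $\ln2-\omega_*$. Their sum over $t\le\tau$ is at most $\tau\ln2-\ln(1/\alpha)$. Take expectations and use $\E[\tau]<\infty$.
\end{proof}

\noindent
\textbf{Comparison with the original bound.} Taking $\varepsilon=1/2$ in \eqref{bound}, and using $\eta\le1/4$ and $\omega_*\le\ln2$, gives
\[
\E[\tau]+1\le\frac{2\ln(1/\alpha)+9/\eta}{\omega_*}.
\]
This implies \eqref{target}. The added $1$ covers the pseudocode of \cite{CW25}, which checks the wealth one round later than we do. Letting $\alpha\to0$ and then $\varepsilon\to0$ shows that $\E[\tau]/\ln(1/\alpha)\to1/\omega_*$.

The proof also closes a gap. The regret bound in \cite[Lemma~7]{CW25} contains the term $R(\theta_*)/\eta$, which is later treated as a constant. By Lemma~\ref{lem:boundary}, this term is infinite under every i.i.d.\ alternative that satisfies \eqref{growth}.

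\medskip\noindent
\textbf{Other first bets.} Suppose that $\theta_1\in\K$ is arbitrary with $|\theta_1|<1$, and that \eqref{update} is used for $t\ge1$. (A first bet of $\pm1$ can lose the whole wealth.) The only change is that Lemma~\ref{lem:step}, and hence the estimate of $D_t$, now requires $t\ge2$. Directly from its definition, and from $\ln x\ge1-1/x$, we have $D_1\ge1-7/(1-|\theta_1|)$. As $\gamma<1$, Theorem~\ref{thm:main} holds with $7/(1-|\theta_1|)$ added to the numerator of the upper bound.

\subsection{Power without Assumptions on Regret or Gradients}\label{sec:power}

If neither \eqref{growth} nor \eqref{regret} is assumed, the two problems behave differently. Both statements below concern the rule \eqref{update} started at the midpoint. The first extends to other first bets exactly as above.

\begin{proposition}\label{prop:onesided}
In one-sided testing, the test has power one against every i.i.d.\ alternative, and
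\[
\E[\tau]\le\frac{64}{\mu^2}\left(\ln\frac2\alpha+\frac1\eta\ln\frac{48}\mu\right).
\]
\end{proposition}

\begin{proposition}\label{prop:counter}
In difference-in-means testing, let $x_t=1/2$ and $y_t\sim\mathrm{Bernoulli}(1/2+\mu)$, where $0<\mu<\min\{\eta^2/16000,\,\ln(1/\alpha)\}$. Then $\PP(\tau<\infty)\le\sqrt{e^{\mu}\alpha}<1$.
\end{proposition}

The proofs are in Appendices~\ref{app:onesided} and~\ref{app:counter}. In Proposition~\ref{prop:counter} we have $|g_t|=1/2$, so the boundedness and sub-Gaussian assumptions of \cite{CW25} hold. Those assumptions alone therefore do not give power one, for any $\eta\in(0,1/4]$ or $\alpha\in(0,1)$.

The difference lies in the position of the zero bet, near which the optimal bet lies when the signal is weak relative to the noise. In one-sided testing zero is an endpoint, and the barrier shortens the steps there. In difference-in-means testing zero is the midpoint, and the steps there remain of order $\eta$.

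\section{Conclusion}

Linear growth of the cumulative gradients places the optimal bet on the boundary. The rejection-time guarantee of FTRL+Barrier then follows from the one-round estimate \eqref{key}, with the optimal leading constant and no tail assumption. Outside this regime, a fixed learning rate retains power one in one-sided testing but can lose it in difference-in-means testing.

\appendix

\section{Proof of Proposition~\ref{prop:onesided}}\label{app:onesided}

\begin{proof}
Here $a=0$. We first show that $|\theta'-\theta|\le\theta^2|X|/3$. If $X\ge0$, this follows from Lemma~\ref{lem:step}, because $d\le\theta$ and $0\le Y\le X$. If $X<0$, then $\theta'<\theta$, so the bracket in \eqref{difference} is at least
\[
\frac1{\theta^2}+\frac1{1-\theta}=\frac{1-\theta+\theta^2}{\theta^2(1-\theta)}\ge\frac3{4\theta^2(1-\theta)}.
\]
The claim then follows from $\eta|Y|\le|X|/(4(1-\theta))$. Since $XY\ge0$, we conclude that $(\theta'-\theta)Y\le\theta^2XY/3$.

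For $y\in(-1,1]$, Taylor's formula gives
\[
(1+y)\ln(1+y)-y=y^2\int_0^1\frac{1-s}{1+sy}\,ds\ge(2\ln2-1)y^2\ge\tfrac38y^2 .
\]
Taking $y=\theta X$ and dividing by $1+y$, we get $\ln(1+\theta X)-\theta Y\ge\frac38\theta^2XY$.

Now choose $\lambda=1$ and $u=\mu/48$ in Lemma~\ref{lem:stop}. The two estimates and the identity $Y=X-\theta XY$ give
\[
D_t\ge uY+\frac{\theta^2}{24}XY=uX+\left(\frac{\theta^2}{24}-u\theta\right)XY\ge uX-12u^2 .
\]
For the last step, the coefficient of $XY$ is at least $-6u^2$, and it is negative only if $\theta<24u\le1/2$, in which case $XY\le2$. Thus Lemma~\ref{lem:stop} applies with $\gamma=u\mu-12u^2=\mu^2/64$. Finally, $R(u)\le\ln(1/u)=\ln(48/\mu)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Under a nondegenerate null, divergence of $\sum_t\theta_t^2$ drives the wealth to zero \cite{WAR26}. Here this sum grows linearly, which also outweighs a small positive mean.

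\begin{proof}
We have $X_t=\pm1/2$, so $|Y_t|\ge1/3$ and $|R'(\theta_{t+1})-R'(\theta_t)|\ge\eta/3$. If $|\theta|<\eta/18$, then $|R'(\theta)|=2|\theta|/(1-\theta^2)<\eta/6$. Hence, of any two consecutive bets, at least one has absolute value at least $\eta/18$. It follows that
\begin{equation}\label{squares}
\sum_{s\le t}\frac{\theta_s^2}{48}\ge\frac{t-1}2\cdot\frac{\eta^2}{48\cdot18^2}\ge\frac{(t-1)\mu}2 .
\end{equation}
For $|y|\le1$,
\[
1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{12}.
\]
Therefore $\E[\sqrt{1+\theta_tX_t}\mid\F_{t-1}]\le\exp(\mu/2-\theta_t^2/48)$, and
\[
M_t:=\sqrt{W_{t+1}}\;\exp\Big(\sum_{s\le t}\big(\theta_s^2/48-\mu/2\big)\Big)
\]
is a nonnegative supermartingale with $M_0=1$. By \eqref{squares}, $M_t\ge e^{-\mu/2}\sqrt{W_{t+1}}$. Stopping at $\min\{\tau,n\}$ gives $1\ge(e^\mu\alpha)^{-1/2}\,\PP(\tau\le n)$. Let $n\to\infty$.
\end{proof}

\end{document}
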